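\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{procedure}[definition]{Procedure}
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathcal X}
\newcommand{\Ob}{\mathcal O}
\newcommand{\tO}{\widetilde O}
\newcommand{\jet}{\operatorname{jet}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Pass}{\operatorname{Pass}}

\title{The Clearance Exponent of Planning for Flat Systems of Equal Order:
Pruned Search and Matching SETH Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
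\maketitle

\begin{abstract}
We study how the time needed to plan a trajectory grows as the obstacle
clearance $\gamma$ shrinks. The systems are differentially flat, with $d$
outputs of a common order $r\ge2$, and the obstacles form a voxel map of the
output space. Put $E(d,r)=d(r+1)/2+1/r$. For time-varying maps and fixed
margins on the input and state limits, a pruned forward tree with boundedly
many commands is near-optimal among robust trajectories after
$\tO(\gamma^{-E(d,r)})$ steps per unit horizon, where a propagation counts as
one step. Our main result is that, under the randomized Strong Exponential
Time Hypothesis (SETH), no algorithm has a smaller exponent. This holds
already for feasibility, and for every such system that has one rational
polynomial motion strictly inside its limits. For static maps, $d\ge2$, and
platforms that can hover, we approximate the least rest-to-rest time at
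clearance $\gamma$ within a constant factor, with exponent $E(d-1,r)$. Under
the same hypothesis no constant factor is attainable with a smaller exponent,
so the task is polynomially harder than path finding unless $d=r=2$. For
snap-limited flight in three dimensions the static exponent is $21/4$,
compared with $3$ for path finding and a state dimension of $12$.
\end{abstract}

\section{Introduction}

This paper concerns the computational price of dynamics in motion planning.
A flat system with $d$ outputs of order $r$ has a state of dimension $rd$, but
its obstacles usually constrain only the outputs. A collision-free path of
clearance $\gamma$ can be found by searching $O(\gamma^{-d})$ voxels, while a
grid of the same resolution on the state space has about $\gamma^{-rd}$ cells.
Much of the appeal of flatness lies in the hope that planning costs something
like the first number.

\citet{dh} recently gave deterministic finite-sample guarantees for forward
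search on flat systems. At clearance $\gamma$ their bound on the pruned tree
is of order $\gamma^{-rd}$, and their bound on the command set is
$\exp(O(1/\gamma))$. They also prove that trees covering \emph{all} robust
trajectories must be exponentially large. That lower bound does not apply to
the search for \emph{one} good trajectory. It was therefore open whether the
state dimension belongs in the exponent, and whether steering or optimization
could remove it.

We determine the exponent, conditionally on SETH, for systems whose outputs
have a common order. It is
\begin{equation}\label{eq:E}
E(d,r)=\frac{rd+d}{2}+\frac1r ,
\end{equation}
the mean of the state and output dimensions plus a small term for the number
of time steps. The contributions are as follows.

\noindent$\bullet$ \textbf{Search.} For time-varying maps and fixed margins on
the input and state limits, forward search with a fixed command set and graded
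pruning cells is near-optimal among robust trajectories. It takes
$\tO(\gamma^{-E(d,r)})$ steps per unit horizon, including all collision checks
(Theorem~\ref{thm:search}).

\noindent$\bullet$ \textbf{Hardness.} Under randomized SETH, no algorithm has
a smaller exponent on any system of the class that has a nominal motion inside
its limits (Theorem~\ref{thm:hard}). For deterministic planners with limited
look-ahead, the width of our tree is necessary without any complexity
hypothesis (Proposition~\ref{prop:width}).

\noindent$\bullet$ \textbf{Static maps.} For $d\ge2$ and platforms that can
hover, constant-factor minimum-time planning takes
$\tO(\gamma^{-E(d-1,r)})$ steps. Under randomized SETH this exponent is also
optimal (Theorem~\ref{thm:static}).

Section~\ref{sec:rel} discusses earlier work. Sections~\ref{sec:pre}
and~\ref{sec:form} give the background and the problems, and
Section~\ref{sec:main} states the results. The proofs are in the Appendix.

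\section{Related Work}\label{sec:rel}

Table~\ref{tab} evaluates the exponents for common models.

\begin{table}[t]
\centering\small
\caption{Exponents of $1/\gamma$. The column $rd$ is the tree-size exponent of
\citet{dh}. The last two columns are running-time exponents, optimal under
randomized SETH. The static column refers to constant-factor approximation.}
\label{tab}
\begin{tabular}{lccccc}
\toprule
Model & $d$ & $r$ & $rd$ & Time-varying map & Static map\\
\midrule
Planar, bounded acceleration & 2 & 2 & 4 & $7/2$ & $2$\\
Planar, bounded jerk & 2 & 3 & 6 & $13/3$ & $7/3$\\
Spatial, bounded acceleration & 3 & 2 & 6 & $5$ & $7/2$\\
Spatial, bounded jerk & 3 & 3 & 9 & $19/3$ & $13/3$\\
Spatial, bounded snap & 3 & 4 & 12 & $31/4$ & $21/4$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Forward Propagation and Pruning}

Keeping the cheapest node in each small region underlies several planners
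with asymptotic guarantees \citep{li,paden,moncton}. Search over constant flat
inputs is used for quadrotors by \citet{liu}. From \citet{dh} we take the
comparison with references of eroded control authority, and the induction in
which the spare authority pays for pruning errors. Their theorem allows
unequal orders and predicates that resolve the whole state at the fine scale.
We resolve only the output at that scale, which permits a smaller tree.

\subsection{Approximation and Hardness}

Polynomial approximation algorithms for a point mass begin with \citet{dxcr},
and their exponents were improved by \citet{dx} and \citet{rw}. Those bounds
concern a time error tending to zero, which is a different limit from ours.
The classical lower bounds are NP- or PSPACE-hardness results for exact
problems \citep{cr,dxcr}; see the survey of \citet{solovey}. They do not
identify the degree of a polynomial running time. We know of no earlier lower
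bound that matches a superlinear running time for robust kinodynamic planning
on a given map.

\subsection{Polynomial Networks and Other Tools}

Quantizing higher derivatives more coarsely goes back to \citet{kt}.
\citet{ael} turn this into networks of polynomial pieces for detecting
filaments. The number $E(d,r)$ already occurs in their Lemma~2.6, as the size
exponent of their network for curves. What is new here is that no algorithm
can do better, that forward propagation under nonlinear input limits attains
this size, and that a multiscale network in one dimension fewer approximates
minimum time.

Several other ideas are borrowed. Collision tests share work as in fast Radon
transforms \citep{brady}. The command that tracks a reference is chosen by
extremal aiming \citep{ks}. Encoding truth assignments by residues modulo
primes goes back to \citet{sm}, and encoding them by paths to \citet{cr}. The
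integral estimate in Appendix~\ref{app:dec} is related to regularity estimates
for roots of smooth functions \citep{gg}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $|\cdot|$ for the maximum norm, which is also used for balls,
distances and path lengths, and $\|\cdot\|$ for the Euclidean norm. Powers of
two may have negative exponents. The letters $C$ and $c$ denote positive
constants that may change from line to line and never depend on $\gamma$, the
map or the horizon. The notation $\tO$ also hides powers of $\log(1/\gamma)$.
We fix an increasing polynomial $\beta$ from $[0,1]$ onto $[0,1]$ whose
derivatives of orders $1,\dots,r$ vanish at both ends.

\subsection{Exponential Time Hypotheses}

A $w$-CNF is a conjunction of clauses with at most $w$ literals each. Let
$s_w$ be the infimum of those $s$ for which a bounded-error randomized
algorithm decides satisfiability of $w$-CNFs in $\nu$ variables in time
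$O(2^{s\nu})$. Put $s_\infty=\sup_w s_w$. The randomized forms of ETH and SETH
assert that $s_3>0$ and $s_\infty=1$, respectively \citep{ip}.

\begin{theorem}[Sparsification; \citealp{ipz}]\label{thm:sparse}
For all $w$ and $\delta>0$ there is a constant $C$ such that every $w$-CNF in
$\nu$ variables can be rewritten, in time $2^{\delta\nu}\nu^{O(1)}$, as a
disjunction of at most $2^{\delta\nu}$ $w$-CNFs in the same variables with at
most $C\nu$ clauses each.
\end{theorem}

\section{Problem Formulation}\label{sec:form}

Fix $d\ge1$ and $r\ge2$. For a curve $z$ in $\R^d$ write
$\jet z=(z,\dot z,\dots,z^{(r-1)})$. In flat coordinates the platform is
\begin{equation}\label{eq:sys}
z^{(r)}=F(\jet z,u),\qquad u(t)\in U,
\end{equation}
with measurable controls. Its state limits form a compact set
$\X\subset\R^{rd}$.

Let $\gamma\le1/2$ be a power of two. A \emph{$\gamma$-map} is a union $\Ob$
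of closed cubes of the grid of side $\gamma$. An algorithm can read the
occupancy of any cube in one step. A \emph{time-varying} map lies in
$[0,T]\times\R^d$, with $T$ a positive integer. A \emph{static} map lies in
$\R^d$ and contains the complement of $(0,1)^d$. A trajectory is \emph{safe}
if it avoids $\Ob$ and its jet stays in $\X$.

\subsection{The Two Problems}

On time-varying maps, trajectories start from a fixed jet
$\xi_{\mathrm{init}}$. We fix a margin $\varepsilon\in(0,1]$.

\begin{definition}[Robust trajectories]\label{def:rob}
A trajectory is \emph{robust} if
\begin{itemize}
\item[(a)] $\dist((t,z(t)),\Ob)\ge\gamma$ for all $t$;
\item[(b)] the $\varepsilon$-ball about $\jet z(t)$ lies in $\X$ for all $t$;
\item[(c)] the $\varepsilon$-ball about $z^{(r)}(t)$ lies in $F(\jet z(t),U)$
for almost all $t$.
\end{itemize}
\end{definition}

Condition (c) expresses erosion of the control authority in flat coordinates.
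The cost is $J(z)=\int_0^T\mathcal L(t,z(t))\,dt$, with $\mathcal L$
continuous and $1$-Lipschitz in $z$. Let $J^*$ be its infimum over robust
trajectories. The task is to find a safe trajectory of cost at most
$J^*+T\gamma$ whenever a robust one exists.

Our lower bound concerns the easier \emph{feasibility problem} with $T=1$.
The answer must be yes if a robust trajectory exists, and no if no safe
trajectory exists. Otherwise either answer is allowed.

On static maps, we are given distinct start and goal points in $\gamma\Z^d$.
Trajectories are \emph{rest-to-rest}: their derivatives of orders
$1,\dots,r-1$ vanish at both ends. Let $T^*_0$ be the infimal duration of a
safe trajectory, and $T^*_\gamma$ that of a safe trajectory which stays at
distance at least $\gamma$ from $\Ob$. No erosion is imposed. A
\emph{$K$-approximation} is a number in $[T^*_0,KT^*_\gamma]$, possibly
infinite.

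\subsection{Assumptions}

Assumption (i) holds throughout. The other two are invoked where needed.

(i) \textbf{Regularity.} The set $U\subset\R^m$ is compact, and $F$ is
Lipschitz on $\R^{rd}\times U$ with $|F|\le M$.

(ii) \textbf{Nominal motion.} There is a polynomial curve $z^\circ$ with
rational coefficients and $\jet z^\circ(0)=\xi_{\mathrm{init}}$, such that
every curve in some $C^r([0,1])$ neighborhood of $z^\circ$ satisfies (b) and
(c). By measurable selection of the control, these curves solve
\eqref{eq:sys}.

(iii) \textbf{Hovering.} There is $a_0>0$ such that every $C^r$ curve in
$[0,1]^d$ with $|z^{(k)}|\le a_0$ for $1\le k\le r$ solves \eqref{eq:sys} and
has its jet in $\X$.

A \emph{propagation} applies a constant input for one time step. It returns
the final jet, the cost incurred, and whether the jet stayed in $\X$. In
Theorem~\ref{thm:search}, a propagation or an arithmetic operation (including
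rounding) counts as one step. Theorems~\ref{thm:hard} and~\ref{thm:static}
concern ordinary word-RAM algorithms, which may be tailored to the system.

\begin{example}[Integrator chains]\label{ex}
Take $F=u$, $U=[-1,1]^d$, $\X=[-1,1]^{rd}$, $\xi_{\mathrm{init}}=0$ and
$\varepsilon<1$. All three assumptions hold, with $z^\circ=0$. For
$\mathcal L=0$ and commands on a dyadic grid, the propagations used below are
exact arithmetic on $O(\log(1/\gamma))$-bit numbers. For these systems all
our running-time bounds therefore hold on the word RAM.
\end{example}

\section{The Clearance Exponent: Search and Hardness}\label{sec:main}

\subsection{Overview of Results}

During a time $\tau\approx\gamma^{1/r}$, a bounded change of input moves the
output by about $\gamma$. An error of order $\tau^{r-k}$ in the $k$th
derivative can therefore be corrected before it causes a collision. This
suggests
$\prod_{k<r}\tau^{-d(r-k)}\approx\gamma^{-d(r+1)/2}$
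cells at each of about $\gamma^{-1/r}$ levels, which is \eqref{eq:E}.
Sections~\ref{sec:test} and~\ref{sec:prune} attain this count.

Section~\ref{sec:hard} shows that all of it is needed. Periodic gates force
the output to follow a polynomial, whose coefficients store a truth
assignment. The difficulty is that a gate sees only one value of the
polynomial, which has fewer bits than the coefficients. Congruences let
different gates read different parts of the assignment. The choice of
\emph{when} to be tested stores further variables and gives the term $1/r$.

On a static map, one coordinate can act as the clock.
Section~\ref{sec:static} shows that this saves exactly one dimension, even for
trajectories that stop and reverse at many scales.

\subsection{Shared Collision Tests}\label{sec:test}

An edge of duration $\tau$ may cross about $\tau/\gamma$ cubes, so checking
edges separately would be too slow. An \emph{arc of length $h$} is a
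polynomial $P(s)=\sum_{k<r}c_ks^k$, with $c_k\in\R^n$, attached to a dyadic
interval $[x,x+h]\subseteq[0,1]$. We identify it with the set
$\{(x+sh,P(s)):0\le s\le1\}$.

\begin{lemma}[Shared tests]\label{lem:test}
Fix $n,K\ge1$. Let $h\le\ell\le1$ be powers of two with
$\gamma/K\le\ell(h/\ell)^r\le\gamma$. Consider arcs of length $h$ with
\begin{equation}\label{eq:tame}
|c_0|\le K,\qquad |c_k|\le K\ell(h/\ell)^k\quad(1\le k<r),
\end{equation}
and put $W=\ell^{-(n+1)}(\ell/\gamma)^{E(n,r)}$. Only $O(W)$ of these arcs
have coefficients on a given grid of spacing at least $\gamma/K$. For a
$\gamma$-map in $\R^{1+n}$, there is a test that accepts every arc satisfying
\eqref{eq:tame} at distance at least $3\gamma/4$ from $\Ob$, and rejects every
one at distance less than $\gamma/4$. It costs $\tO(1)$ per call, plus
$\tO(W)$ over all calls together.
\end{lemma}

\subsection{Graded Dominance Pruning}\label{sec:prune}

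\begin{procedure}[Graded pruning]\label{proc}
Given a constant $c_*>0$, let $\eta$ and $\tau$ be the largest powers of two
with $\eta\le c_*\varepsilon^2$ and $\tau^r\le\gamma$. Put $h=\eta\tau$, and
let $\mathcal A\subseteq U$ be an $\eta$-net with $O(\eta^{-m})$ points.
Partition jet space into cells of side $\eta^2\tau^{r-k}$ in each coordinate
of the $k$th derivative. Starting from $\xi_{\mathrm{init}}$, repeat the
following $T/h$ times.
\begin{enumerate}
\item Discard each current node whose Taylor arc of degree $r-1$ over the next
time step fails the test of Lemma~\ref{lem:test}. The lemma is applied with
$n=d$ and $\ell=1$ on each unit time interval.
\item Propagate the other nodes for time $h$ under every input in
$\mathcal A$, and discard the edges that leave $\X$.
\item Keep one child of least accumulated cost in each occupied cell.
\end{enumerate}
Return the cheapest trajectory of the last level, or fail if that level is
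empty.
\end{procedure}

\begin{theorem}[Graded tree optimality]\label{thm:search}
There are $c_*,C>0$, depending only on the system, such that the following
holds for $\gamma\le c_*\varepsilon^r$. Procedure~\ref{proc} keeps at most
\[
C\varepsilon^{-(4rd+2)}\,T\gamma^{-E(d,r)}
\]
nodes, and for fixed $\varepsilon$ it takes $\tO(T\gamma^{-E(d,r)})$ steps.
Any trajectory it returns is safe. If a robust trajectory exists, it returns a
trajectory of cost at most $J^*+T\gamma$.
\end{theorem}

\subsection{The Necessary Running Time}\label{sec:hard}

We first turn a formula into tests on the values of a polynomial. An
\emph{integer polynomial} means a map $p(s)=\sum_{k<r}c_k\binom sk$ with
$c_k\in\Z^n$. These are exactly the polynomials of degree less than $r$ that
send $\Z$ into $\Z^n$.

\begin{lemma}[Formulas as polynomials]\label{lem:code}
Fix $n$, $r$, $w$ and $C_0$. Let $\varphi$ be a $w$-CNF with $\nu$ variables
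and at most $C_0\nu$ clauses, where $\nu$ is large. In polynomial time one can
construct powers of two $N$ and $\Lambda$ with
\[
N^{rE(n,r)}=2^{\nu+o(\nu)},\qquad \nu\le\Lambda\le\nu^{O(1)},
\]
and a polynomial-time predicate $\Pass(\sigma,j,p)$ on
$\{0,\dots,N-1\}\times\Z\times\Z^n$, with the following properties.
\begin{itemize}
\item[(a)] If $\varphi$ is satisfiable, there are $\sigma$ and an integer
polynomial $p$ with $c_k\in[0,N^{r-k})^n$ such that $\Pass(\sigma,j,p(j))$
holds for all $j\in\Z$.
\item[(b)] If, for some $\sigma$ and some integer polynomial $p$,
$\Pass(\sigma,j,p(j))$ holds at $\Lambda$ consecutive integers $j$, then
$\varphi$ is satisfiable.
\end{itemize}
\end{lemma}

Next we express these tests geometrically. Put $Q=2^{r+2}$, and define the
\emph{lanes} $I_i=[i-\frac14,i+\frac14]$ for $i=0,1,2$. A \emph{block} is a
run of $3N\Lambda+2$ consecutive integers. Its interior indices are divided
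into $N$ consecutive \emph{slots} $\sigma=0,\dots,N-1$, each with three phases
of $\Lambda$ indices. The \emph{gate} at index $j$ is the set
\[
G_j=\Bigl\{Qp+o:\ p\in\Z^n,\ o\in H_j(p)\times[-\tfrac14,\tfrac14]^{n-1}\Bigr\}.
\]
Here $H_j(p)=I_0$ at the first index and $H_j(p)=I_2$ at the last. In slot
$\sigma$,
\[
H_j(p)=\begin{cases}
[-\frac14,\frac54]\cup I_2 & \text{in phase 1},\\
I_0\cup I_1\cup I_2 & \text{in phase 2, if }\Pass(\sigma,j,p),\\
I_0\cup I_2 & \text{in phase 2, otherwise},\\
I_0\cup[\frac34,\frac94] & \text{in phase 3}.
\end{cases}
\]
Thus a curve may wait in lane $0$, is tested in lane $1$, and finishes in
lane $2$.

\begin{lemma}[Gates]\label{lem:gate}
There is $\theta\in(0,1]$, depending only on $r$, such that the following hold
for large $\nu$ and every block.
\begin{itemize}
\item[(a)] Let $p$ be as in Lemma~\ref{lem:code}(a). There is a $C^r$ function
$o:\R\to[0,2]$, equal to $0$ before the block and to $2$ after it, with
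$|o^{(k)}|\le C\Lambda^{-k}$ for $k\le r$, such that $Y=Qp+(o,0,\dots,0)$ has
the following property: for every index $j$ of the block, the ball of radius
$1/4$ about $Y(j)$ lies in $G_j$.
\item[(b)] If a $W^{r,\infty}$ curve $Y$ has $|Y^{(r)}|\le\theta$ over the
block and $Y(j)\in G_j$ at every index, then $\varphi$ is satisfiable.
\end{itemize}
\end{lemma}

Placing small copies of these gates along the nominal motion gives the main
result.

\begin{theorem}[Hardness]\label{thm:hard}
Fix a system and a margin satisfying Assumptions (i) and (ii). If a
bounded-error randomized algorithm solves the feasibility problem in time
$O(\gamma^{-\alpha})$, then
\[
\alpha\ge s_\infty E(d,r).
\]
In particular, randomized SETH implies $\alpha\ge E(d,r)$.
\end{theorem}

Under randomized ETH alone, the exponent must still grow linearly with $rd$,
even when $d=1$. The negative instances exclude every curve with
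$|z^{(r)}|\le M$, and $M$ may be any larger constant. The bound therefore
persists if the planner is given any fixed amount of additional authority.

The width of our tree can be justified without a complexity hypothesis.

\begin{proposition}[Necessary width]\label{prop:width}
Assume (i) and (ii), and let $T=1$. Suppose that a deterministic planner
returns a safe trajectory whenever a robust one exists. Suppose also that this
trajectory extends a member of a set $\mathcal V$ of trajectories on
$[0,1/2]$, chosen without reading the map beyond time $3/4$. Then for
arbitrarily small $\gamma$ there is a map with
$|\mathcal V|\ge c\gamma^{-d(r+1)/2}$.
\end{proposition}

\subsection{Static Maps}\label{sec:static}

The obstacles in Theorem~\ref{thm:hard} appear and disappear. We now turn to
fixed obstacles, with $d\ge2$. An \emph{$\ell$-graph with constant $K$} is a
curve along which one coordinate $x$ runs through an interval of length
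$\ell$, while the other coordinates equal $\psi(x)$ with
\[
|\psi^{(k)}|\le K\ell^{1-k}\qquad(1\le k\le r).
\]
Its restriction to a subinterval of length $\ell'$ is an $\ell'$-graph with
the same constant.

Under Assumption (iii), an $\ell$-graph in the unit cube can be traversed
rest-to-rest in time $O(\ell^{1/r})$. Indeed, $x=x_0\pm\ell\beta(t/T)$ gives
$|z^{(k)}|\le C\ell T^{-k}$, which is at most $a_0$ when $T$ is a large
multiple of $\ell^{1/r}$. The next lemma is a converse.

\begin{lemma}[Decomposition]\label{lem:dec}
There are $K_1$ and $C$, depending only on $d$ and $r$, with the following
property. Let $z\in W^{r,\infty}([0,T])$ be rest-to-rest with
$|z^{(r)}|\le1$, and let $\rho>0$. Then $[0,T]$ splits into finitely many
intervals. On the $i$th interval, either $z$ traces an $\ell_i$-graph with
constant $K_1$ and $\ell_i\ge\rho$ from one end to the other, or $z$ has path
length at most $\ell_i:=\rho$. Moreover,
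\[
\sum_i\ell_i^{1/r}\le C\bigl(T+\rho^{1/r}\bigr).
\]
\end{lemma}

\begin{theorem}[Static exponent]\label{thm:static}
Let $d\ge2$, and fix a system satisfying Assumptions (i) and (iii).
\begin{itemize}
\item[(a)] For some constant $K$, a deterministic algorithm computes a
$K$-approximation in time $\tO(\gamma^{-E(d-1,r)})$. When the value is finite,
it also returns a safe trajectory of that duration.
\item[(b)] For every constant $K\ge1$, a bounded-error randomized algorithm
that computes a $K$-approximation in time $O(\gamma^{-\alpha})$ has
$\alpha\ge s_\infty E(d-1,r)$.
\end{itemize}
\end{theorem}

Since
\begin{equation}\label{eq:gap}
E(d-1,r)-d=(r-1)\Bigl(\frac{d-1}2-\frac1r\Bigr),
\end{equation}
the algorithm is nearly linear in the size of the map when $d=r=2$. In every
other case randomized SETH excludes nearly linear time. In those cases it also
excludes any constant-factor guarantee for a planner that finds a geometric
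path and then smooths and times it in nearly linear total time.

\section{Conclusion}

Under randomized SETH, the clearance exponent for the flat systems considered
here is $E(d,r)$ on time-varying maps, and $E(d-1,r)$ for constant-factor
minimum-time planning on static maps. Flatness thus lowers the exponent but
does not remove the state dimension from it. On time-varying maps, forward
propagation with pruning already attains the optimum, so steering cannot
improve the exponent.

The results have limits. They are worst-case statements about outputs of equal
order and obstacles that constrain only those outputs. We have not determined
the best dependence on the margin $\varepsilon$. On static maps the lower
bound applies to every constant factor, but it is matched only for a
sufficiently large one.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:test} (Shared Tests)}

Since $h/\ell\asymp(\gamma/\ell)^{1/r}$,
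\begin{equation}\label{eq:count}
h^{-1}\gamma^{-n}\prod_{k=1}^{r-1}\Bigl(\frac{\ell(h/\ell)^k}{\gamma}\Bigr)^n
\asymp W.
\end{equation}
Each fraction in the product is at least $1/K$. This proves the count of grid
arcs.

The test is recursive. First round the coefficients to a dyadic grid of
spacing about $\gamma/(C'\log(1/\gamma))$. If the rounded arc has been seen
before, return the stored answer. If its length is at most $c'\gamma$, accept
exactly when its initial point is at distance at least $\gamma/2$ from $\Ob$,
which requires reading $O(1)$ cubes. Otherwise expand the polynomial on the
two halves of its interval, and accept if both halves are accepted. Store the
answer.

The recursion has depth $O(\log(1/\gamma))$. For large $C'$, every arc met in
it is therefore uniformly within $\gamma/8$ of the corresponding restriction
of the original arc. By \eqref{eq:tame}, the original arc has $k$th derivative
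$O(\ell^{1-k})$ as a function of $x$, for $k\ge1$. In particular its slope is
bounded. For small $c'$, each of its points is then within $\gamma/4$ of the
point tested in the corresponding leaf. This proves correctness.

By equivalence of norms on polynomials of degree less than $r$, an arc of
length $\lambda$ met in the recursion has $|c_0|\le C$ and
$|c_k|\le C\ell(\lambda/\ell)^k+C\gamma$. The number of such rounded arcs is
\[
\tO\Bigl(\lambda^{-1}\gamma^{-n}\prod_{k=1}^{r-1}
\bigl(1+\ell(\lambda/\ell)^k/\gamma\bigr)^n\Bigr).
\]
Here $c\gamma\le\lambda\le h$, so
$\lambda^{-1}(1+\lambda/\gamma)^n\le Ch^{-1}(h/\gamma)^n$. The factors with
$k\ge2$ increase with $\lambda$. By \eqref{eq:count}, the number is $\tO(W)$
for each of the logarithmically many lengths. Each rounded arc is evaluated
once, and a balanced search tree gives lookups in time $\tO(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:search} (Graded Tree Optimality)}

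In this proof $C$ and $c$ do not depend on $\varepsilon$.

\emph{Size and safety.} The set $\X$ meets at most
$C\eta^{-2rd}\tau^{-dr(r+1)/2}$ cells, and there are $T/(\eta\tau)$ levels.
This gives the node count. The Taylor arc of a jet $\xi\in\X$ has coefficients
$\xi_kh^k/k!$. Lemma~\ref{lem:test} therefore applies, with $K$ depending on
$\varepsilon$, and gives the running time. A propagated edge differs from its
Taylor arc by at most $Mh^r\le\gamma/8$. Every retained edge is thus safe.

\emph{One step of tracking.} Fix a robust trajectory $z_*$. For a jet $\xi$
at time $t$, define the scaled error $e$ by
\[
e_k=\frac{\xi_k-z_*^{(k)}(t)}{\tau^{r-k}},\qquad 0\le k<r.
\]
Along a propagation, in the time $s=(t'-t)/\tau\in[0,\eta]$, it obeys
\[
\frac{de}{ds}=Ae+B\bigl(z^{(r)}-z_*^{(r)}\bigr),
\]
where $(A,B)$ is the controllable pair of $d$ integrator chains. Let
$\Pi\succ0$ solve the Riccati equation
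$A^\top\Pi+\Pi A-\Pi BB^\top\Pi=-I$, and put $V(e)=e^\top\Pi e$. Choose
$R=c\varepsilon$ so small that $V(e)\le R^2$ implies $|e|\le1/16$ and
$\|B^\top\Pi e\|\le\varepsilon$.

Suppose $V(e(0))\le R^2$, and put $\lambda=B^\top\Pi e(0)$. Since $F$ is
bounded, every input gives $e(s)=e(0)+O(\eta)$. For small $c_*$ it follows
that $|z-z_*|\le\gamma/8$ throughout the step. Moreover, all jets of $z$ and
$z_*$ during the step are within $C\tau<\varepsilon$ of one another. The edge
therefore stays in $\X$. Its Taylor arc is within $\gamma/4$ of $z_*$, so it
passes the test.

Let $u_0$ minimize $\langle\lambda,F(\xi,u)\rangle$ over $U$, and apply a
command $a\in\mathcal A$ within $\eta$ of $u_0$. If $\lambda\ne0$, then for
almost every $t'$ condition (c) supplies $u'\in U$ with
\[
F(\jet z_*(t'),u')=z_*^{(r)}(t')-\varepsilon\lambda/\|\lambda\|.
\]
Compare $u_0$ with $u'$ and use the Lipschitz bound on $F$. This gives
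\[
\langle\lambda,z^{(r)}(t')-z_*^{(r)}(t')\rangle
\le-\bigl(\varepsilon-C(\tau+\eta)\bigr)\|\lambda\|
\le-\tfrac12\varepsilon\|\lambda\|,
\]
which also holds if $\lambda=0$. By the Riccati equation,
\[
\frac{dV}{ds}\le-\|e(0)\|^2+\|\lambda\|^2-\varepsilon\|\lambda\|+C\eta
\le-cV(e(0))+C\eta .
\]
Hence $V(e(\eta))\le(1-c\eta)R^2+C\eta^2$. Replacing the child by the node
kept in its cell changes each coordinate of $e$ by at most $\eta^2$, and so
changes $V$ by at most $C\eta^2$. Since $\eta\le c_*\varepsilon^2$, the kept
node again has $V\le R^2$ if $c_*$ is small.

\emph{Cost.} The chosen edge costs at most $h\gamma$ more than $z_*$ does over
the same step, and pruning does not increase the cost. By induction from
$e=0$, level $j$ contains a node with $V\le R^2$ and cost at most
$\int_0^{jh}\mathcal L(t,z_*)\,dt+jh\gamma$. The returned cost is therefore at
most $J(z_*)+T\gamma$. The tree does not depend on $z_*$, so we may take the
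infimum. \qed

\subsection{Proof of Lemma~\ref{lem:code} (Formulas as Polynomials)}

Put $D=rE(n,r)=1+nr(r+1)/2$ and
\[
b=\lceil2\log_2\nu\rceil,\qquad L=\Bigl\lceil\frac{\nu}{Db}\Bigr\rceil,\qquad
N=2^{(b+1)L},\qquad\Lambda=2^{(b+1)w}.
\]
These have the stated sizes. Add unused variables until there are $DbL$ in
all. By the prime number theorem, for large $\nu$ there are distinct primes
$q_1,\dots,q_{rL}$ in $(2^b,2^{b+1})$. They exceed $r$, and a sieve finds them
in polynomial time.

\emph{Placing the variables.} A \emph{register} is a triple $(a,k,i)$ with
\[
1\le a\le n,\qquad 0\le k<r,\qquad 1\le i\le(r-k)L .
\]
There are $(D-1)L$ registers. We put $b$ variables in each and call the
remaining $bL$ variables \emph{outer}. We require that no clause contain two
variables placed in registers with the same index $i$.

To achieve this, treat the indices $i$ in turn. Each needs at most
$nrb=O(\log\nu)$ variables, and at least $bL\ge\nu/D$ variables are always
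unplaced. Join two unplaced variables if they share a clause. This graph has
$O(\nu)$ edges, hence bounded average degree. A greedy choice among its
vertices of at most twice the average degree gives an independent set of size
$\Omega(\nu)$. We fill the registers of index $i$ from that set.

\emph{The predicate.} A triple $(\sigma,j,p)$ defines a partial assignment.
The outer variables receive the lowest $bL$ bits of $\sigma$. Each register
$(a,k,i)$ with $j\equiv k\pmod{q_i}$ receives the lowest $b$ bits of
$p_a\bmod q_i$. We let $\Pass(\sigma,j,p)$ hold unless some clause has all its
literals assigned and false.

Let $p$ be an integer polynomial. Then $(r-1)!\,p$ has integer coefficients in
the monomial basis, and $(r-1)!$ is invertible modulo $q_i$. Therefore
\[
j\equiv k\pmod{q_i}\quad\Longrightarrow\quad p(j)\equiv p(k)\pmod{q_i}.
\]
It follows that the partial assignments defined by $(\sigma,j,p(j))$, for
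$j\in\Z$, are restrictions of one total assignment. In that assignment,
register $(a,k,i)$ holds the lowest $b$ bits of $p_a(k)\bmod q_i$.

\emph{Part (a).} Take a satisfying assignment, and choose $\sigma$ to encode
its outer variables. Since
\[
p_a(k)=c_{k,a}+\sum_{l<k}\binom kl c_{l,a},
\]
we can choose $c_{0,a},\dots,c_{r-1,a}$ in turn, by the Chinese remainder
theorem, so that every register has its prescribed content. The modulus for
$c_{k,a}$ is $q_1\cdots q_{(r-k)L}<N^{r-k}$. No restriction of a satisfying
assignment falsifies a clause.

\emph{Part (b).} A clause involves at most $w$ registers, and their primes are
distinct. The product of these primes is less than $\Lambda$. Among any
$\Lambda$ consecutive integers, some $j$ therefore satisfies the congruences
of all these registers. The test at that $j$ assigns every variable of the
clause, so the total assignment satisfies the clause. \qed

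\subsection{Proof of Lemma~\ref{lem:gate} (Gates)}

\emph{Part (a).} Let $\sigma$ accompany $p$ in Lemma~\ref{lem:code}(a). Using
rescaled copies of $\beta$, let $o$ rise from $0$ to $1$ during phase 1 of
slot $\sigma$, and from $1$ to $2$ during its phase 3. Keep it constant
elsewhere. Lanes $0$ and $2$ are open in every slot, and lane $1$ is open at
$p(j)$ in phase 2 of slot $\sigma$. The claim follows from the definition of
$H_j$.

\emph{Part (b).} Write $Y(j)=Qp_j+o_j$ as in the definition of $G_j$, so that
$|o_j|<3$. Let $\Delta$ be the forward difference. The vector $\Delta^rY(j)$
is an average of $Y^{(r)}$, and hence
\begin{equation}\label{eq:rigid}
Q\,|\Delta^rp_j|\le\theta+3\cdot2^r<Q .
\end{equation}
Thus $\Delta^rp_j=0$, and $p_j=p(j)$ for an integer polynomial $p$. The first
coordinate $x_j$ of $o_j$ then satisfies $|x_j|<3$ and
$|\Delta^rx_j|\le\theta$.

For small $\theta$ and long blocks, these two bounds force
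\begin{equation}\label{eq:slow}
|x_{j+1}-x_j|<\tfrac12\qquad\text{throughout the block}.
\end{equation}
Otherwise there are counterexamples with $\theta\to0$ and length tending to
infinity. Translate and, if necessary, reflect each one, so that the large
step is from index $0$ to index $1$ and the longer part of the block lies to
the right. A subsequence converges pointwise to a bounded, nonconstant
sequence on the nonnegative integers with $\Delta^r=0$. This is impossible,
because such a sequence is a polynomial.

The sequence $x_j$ starts in $I_0$ and ends in $I_2$. Let $j$ be the first
index with $x_j>5/4$. By \eqref{eq:slow}, $x_j<7/4$, so $j$ lies in phase 3 of
some slot $\sigma$. The interval $(1/4,3/4)$ is excluded throughout phases 2
and 3 of that slot. Going backwards from $j$ and using \eqref{eq:slow}, we
find that the sequence is at least $3/4$ throughout phase 2. It is at most
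$5/4$ there by the choice of $j$. Thus lane $1$ is used at $\Lambda$
consecutive indices of phase 2, and Lemma~\ref{lem:code}(b) applies. \qed

\subsection{Proof of Theorem~\ref{thm:hard} (Hardness)}\label{app:hard}

\emph{The map.} Let $\varphi$ be as in Lemma~\ref{lem:code}, with $n=d$, and
use the block that starts at $0$. Let $v_0\ge1$ bound the speed on $\X$.
Choose constants $\Gamma$ and $\Gamma'$, both powers of two, with
\[
\Gamma\ge\bigl(M+\max_{[0,1]}|(z^\circ)^{(r)}|\bigr)/\theta,\qquad
\Gamma'\ge\max\{\Gamma,\,8(v_0+1)\}.
\]
Set
\[
S=N\Lambda^2,\qquad g=\Gamma S^{-r},\qquad \gamma=g/\Gamma',\qquad
t_j=\tfrac12+j/S .
\]
The times $t_j$ are multiples of $\gamma$ and lie in $[1/2,\,1/2+4/\Lambda]$.
For each index $j$ of the block and each spatial grid cube $Z$, occupy
$[t_j,t_j+\gamma]\times Z$ unless $Z\subseteq z^\circ(t_j)+gG_j$. Occupy
nothing else. The parts of $G_j$ with different $p$ are separated, so the
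occupancy of a cube is computable in time $\nu^{O(1)}$ from one evaluation of
$\Pass$.

\emph{A safe trajectory implies satisfiability.} If $z$ is safe, then
\[
Y(s)=g^{-1}(z-z^\circ)(\tfrac12+s/S)
\]
has $Y(j)\in G_j$ at every index. Also $|Y^{(r)}|\le\theta$, by the choice of
$\Gamma$. Lemma~\ref{lem:gate}(b) applies.

\emph{Satisfiability implies a robust trajectory.} Take $Y$ from
Lemma~\ref{lem:gate}(a), and put $y(t)=gY((t-\frac12)S)$. For $|s|\le S$ and
$k<r$,
\begin{equation}\label{eq:poly}
|p^{(k)}(s)|\le C\sum_{l=k}^{r-1}N^{r-l}S^{l-k}\le CNS^{r-1-k},
\end{equation}
and $p^{(r)}=0$. The polynomial part of $y$ therefore has $C^r([0,1])$ norm
$O(N/S)$. The other part has $k$th derivative $O(S^{k-r}\Lambda^{-k})$ for
$0\le k\le r$. Consequently
\begin{equation}\label{eq:small}
\|y\|_{C^r([0,1])}=O(1/\Lambda)\longrightarrow0 .
\end{equation}
Fix a smooth function $\chi$ that vanishes near $0$ and equals $1$ on
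$[1/4,1]$. For large $\nu$, Assumption (ii) makes $z=z^\circ+\chi y$ a
trajectory from $\xi_{\mathrm{init}}$ satisfying (b) and (c) of
Definition~\ref{def:rob}.

To check (a), consider an occupied cube $[t_j,t_j+\gamma]\times Z$. Some point
of $Z$ is farther than $g/4$ from $z(t_j)$, so
$\dist(z(t_j),Z)\ge g/4-\gamma$. If $|t-t_j|\ge2\gamma$, the time coordinate
alone gives clearance $\gamma$. Otherwise
\[
\dist(z(t),Z)\ge g/4-\gamma-2v_0\gamma\ge\gamma .
\]

\emph{Running time.} We have
$1/\gamma=O((N\Lambda^2)^r)=2^{\nu/E(d,r)+o(\nu)}$. Run the supposed algorithm
and compute each cube when it is read. This decides $\varphi$ in time
$2^{\alpha\nu/E(d,r)+o(\nu)}$. For a general $w$-CNF, apply this to each
formula from Theorem~\ref{thm:sparse}, with $O(\nu)$ repetitions to control
the error. We obtain $s_w\le\delta+\alpha/E(d,r)$ for every $w$ and every
$\delta>0$. \qed

\subsection{Proof of Proposition~\ref{prop:width} (Necessary Width)}

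Let $S$ be any large power of two, and define $g$, $\gamma$, $t_j$ and $\chi$
as in Appendix~\ref{app:hard}. Put $N=\lfloor cS\rfloor$ for a small constant
$c$. For each integer polynomial $p$ with $c_k\in[0,N^{r-k})^d$, build a map
in the same way from gates at the indices $-S/4\le j\le3S/8$. The last $r$
gates are $Qp(j)+[-\frac14,\frac14]^d$, and all the others are
$Q\Z^d+[-\frac14,\frac14]^d$.

By \eqref{eq:poly} and the clearance estimate above, the curve
$z^\circ(t)+\chi(t)\,gQ\,p((t-\frac12)S)$ is robust if $c$ is small. By
\eqref{eq:rigid}, the holes used by any safe trajectory follow a single
integer polynomial. The last $r$ gates force this polynomial to be $p$. It is
also determined by the holes used at the first $r$ gates, which precede time
$1/2$.

All these maps agree up to time $3/4$, so they give the same set $\mathcal V$.
This set must contain a different trajectory for each $p$. Hence
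$|\mathcal V|\ge N^{dr(r+1)/2}\ge c\gamma^{-d(r+1)/2}$. \qed

\subsection{Proof of Lemma~\ref{lem:dec} (Decomposition)}\label{app:dec}

Extend $z$ by constants outside $[0,T]$. Put $v=\dot z$ and $\kappa=1-1/r$.
Where $v(t)\ne0$, let $\delta(t)$ be the largest number satisfying
\[
|v^{(j)}(t)|\le|v(t)|\,\delta(t)^{-j}\quad(1\le j\le r-2),\qquad
1\le|v(t)|\,\delta(t)^{-(r-1)} .
\]
Define the length scale $\mu=|v|\delta$ and the density
$\Phi=|v|\mu^{-\kappa}$, and set both to zero where $v=0$. The function $\mu$
is continuous, because $\mu\le|v|^{r/(r-1)}$.

\emph{Step 1: $\int_0^T\Phi\le CT$.} Where $v\ne0$,
\[
\Phi=\max\Bigl\{1,\ \max_{1\le j\le r-2}|v^{(j)}|^{\kappa/j}\,|v|^{1/r-\kappa/j}\Bigr\}.
\]
The exponents $1/r-\kappa/j$ are negative. Also, the derivatives of a
component $f$ of $v$ vanish almost everywhere on $\{f=0\}$. It therefore
suffices to prove, for each component $f$ and each $1\le j\le r-2$, that
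\begin{equation}\label{eq:scalar}
\int_{\{f\ne0\}}|f|^{1/r}\,|f^{(j)}/f|^{\kappa/j}\,dt\le CT .
\end{equation}

Fix $t$ with $f(t)\ne0$. Let
$\omega=\max_{0\le l\le r-2}|f^{(l)}(t)|^{1/(r-1-l)}$, and let $l_0$ attain
the maximum. On $I=(t-\omega/3,\,t+\omega/3)$, Taylor's formula and
$|f^{(r-1)}|\le1$ give
\[
|f^{(l)}|\le\tfrac32\omega^{r-1-l}\quad(l\le r-2),\qquad
|f^{(l_0)}|\ge\tfrac12\omega^{r-1-l_0}.
\]
In particular $I\subseteq[0,T]$. Every compact subset of $\{f\ne0\}$ has a
finite cover by such intervals in which no point is covered more than twice.
So it is enough to bound the integral over $I$ by $C\omega$. The integrand is
invariant under replacing $f$ by $\omega^{1-r}f(\omega\,\cdot)$, so we may
assume $\omega=1$.

Put $Z=1+\sum_{l<l_0}|f^{(l+1)}/f^{(l)}|$. If $j\le l_0$, then
$|f^{(j)}/f|\le Z^j$. If $j>l_0$, then
$|f^{(j)}/f|\le3|f^{(l_0)}/f|\le3Z^j$. The integrand is thus at most
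$CZ^\kappa$. It remains to show that $\int_I|\phi'/\phi|^\kappa\le C$ for
$\phi=f^{(l)}$ with $l<l_0$.

For $k=l_0-l\ge1$ we have $|\phi^{(k)}|\ge1/2$ on $I$. By Rolle's theorem,
$\phi$ has at most $k$ zeros and at most $k$ intervals of monotonicity. The
sublevel estimate \citep{ccw} states that a $C^k$ function with
$|\phi^{(k)}|\ge1/2$ on an interval satisfies
$\operatorname{meas}\{|\phi|\le\lambda\}\le C_k\lambda^{1/k}$. For $i\ge0$,
the set $I_{(i)}=\{2^{-i}<|\phi|\le2^{1-i}\}\cap I$ therefore satisfies
\[
\int_{I_{(i)}}|\phi'/\phi|\le C,\qquad
\operatorname{meas}I_{(i)}\le C2^{-i/r}.
\]
H\"older's inequality gives
$\int_{I_{(i)}}|\phi'/\phi|^\kappa\le C2^{-i/r^2}$. Summing over $i$ proves
\eqref{eq:scalar}.

\emph{Step 2: graph pieces.} Let $v(t)\ne0$ and $|t'-t|\le\delta(t)/3$.
Taylor's formula gives
\begin{equation}\label{eq:local}
|v(t')-v(t)|\le\tfrac12|v(t)|,\qquad
|v^{(j)}(t')|\le\tfrac32|v(t)|\,\delta(t)^{-j}\quad(j\le r-1).
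\end{equation}
In particular $t'\in(0,T)$. If $\delta(t')\ge\delta(t)$, then
\eqref{eq:local} also holds with $t$ and $t'$ exchanged, and the definition of
$\delta(t)$ gives $\delta(t')\le3\delta(t)$. In all cases
$\mu(t')\le5\mu(t)$.

The curve $s\mapsto z(t+s\delta(t))/\mu(t)$, for $0\le s\le1/3$, has
derivatives of orders $1,\dots,r$ bounded by $3/2$. One of its coordinates has
speed at least $1/2$ throughout. Inverting that coordinate shows that $z$
traces on $[t,\,t+\delta(t)/3]$ an $\ell$-graph with a constant $K_1(d,r)$,
where $\mu(t)/6\le\ell\le\mu(t)/2$. Over this interval,
\[
\int\Phi\ge\frac{\delta(t)}3\cdot\frac{|v(t)|}2\,(5\mu(t))^{-\kappa}
\ge c\,\ell^{1/r}.
\]

\emph{Step 3: the partition.} Start at $t=0$. If $\mu(t)\ge6\rho$, take the
graph piece of Step 2. Otherwise advance until the path length reaches $\rho$,
or $\mu$ reaches $6\rho$, or the time reaches $T$. Repeat from the new time.

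A piece of the second kind with path length $\rho$ has
$\int\Phi\ge\rho(6\rho)^{-\kappa}=c\rho^{1/r}$. Every other piece of the
second kind is the last piece or is followed by a graph piece. By Steps 1
and 2, the process terminates and $\sum_i\ell_i^{1/r}\le CT+\rho^{1/r}$. \qed

\subsection{Proof of Theorem~\ref{thm:static} (Static Exponent)}

\emph{Part (a): the network.} We use $K_1$ from Lemma~\ref{lem:dec}, then a
sufficiently large constant $K_2$, and then $\rho=c_1\gamma$, where $c_1$ is a
sufficiently small power of two. A \emph{stop} is a point of $\rho\Z^d$ at
distance at least $\gamma/2$ from $\Ob$. Join stops at distance $\rho$, in
both directions, by edges of weight $\rho^{1/r}$.

For each coordinate axis and each dyadic interval $I\subseteq[0,1]$ of length
$\ell\ge\rho$, add a directed layered network as follows. Choose the power of
two $h\le\ell$ with $2^{-r}\rho<\ell(h/\ell)^r\le\rho$, and divide $I$ into
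pieces of length $h$.
\begin{itemize}
\item The vertices over a piece are the arcs with coefficients in
$\rho\Z^{d-1}$, with $|c_0|\le1$ and $|c_k|\le K_1\ell(h/\ell)^k$, that pass
the test of Lemma~\ref{lem:test}.
\item An edge of weight zero joins $P$ to an arc $\widetilde P$ over the next
piece if all coefficients of $P(1+s)-\widetilde P(s)$ have norm at most
$K_2\rho$.
\item An arc over the first piece is entered, at weight $\ell^{1/r}$, from
each stop within $K_2\rho$ of its initial point. An arc over the last piece
leads, at weight zero, to each stop within $K_2\rho$ of its final point.
\end{itemize}
Add a separate reversed copy of each layered network, and round the positive
weights up to powers of two.

Each arc has bounded degree. By Lemma~\ref{lem:test} with $n=d-1$, the
networks of scale $\ell$ are built in time
$\tO(\ell^{-d}(\ell/\gamma)^{E(d-1,r)})$. By \eqref{eq:gap} this is
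$\tO(\gamma^{-E(d-1,r)})$, and there are logarithmically many scales. Within
the same bound, Dijkstra's algorithm finds a lightest path from start to goal.
If there is none, we return $\infty$.

\emph{From a path to a trajectory.} Consider a passage $P_1,P_2,\dots$ through
one layered network, and regard the arcs as functions of $x$. Over the $i$th
piece $[x_i,x_i+h]$ put
\[
\psi=P_i+\beta\Bigl(\frac{x-x_i}h\Bigr)(P_{i+1}-P_i),
\]
with $\psi=P_i$ over the last piece. Then $\psi$ is $C^r$,
$|\psi-P_i|\le C\rho$, and
\[
|\psi^{(k)}|\le C\ell^{1-k}+C\rho h^{-k}\le C\ell^{1-k}\qquad(1\le k\le r).
\]
So $\psi$ defines an $\ell$-graph. It avoids $\Ob$ for small $c_1$, since
accepted arcs have clearance $\gamma/4$. Join its ends to the adjacent stops
by segments of length $O(\rho)$, and use segments for the edges between stops.
These also avoid $\Ob$. Traverse each graph and each segment rest-to-rest, as
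in Section~\ref{sec:static}. The resulting trajectory is safe, and its
duration is at most a constant times the weight of the path.

\emph{From a trajectory to a path.} Let $z$ be rest-to-rest with clearance
$\gamma$ and duration $T$. Rescale time by a constant so that
$|z^{(r)}|\le1$, and apply Lemma~\ref{lem:dec}. For small $c_1$, grid points
within $O(\rho)$ of $z$ are stops. A piece of length $O(\rho)$ can therefore
be replaced by $O(1)$ edges between the stops nearest to its ends.

Now consider an $\ell_i$-graph $\psi$. Its base is a union of dyadic intervals
of length at least $\rho$, with at most two of each length, and at most two
remainders of length $O(\rho)$. Over one such dyadic interval, of length
$\ell$, take the Taylor arc of $\psi$ at the left end of each piece and round
its coefficients toward zero. These arcs satisfy the coefficient bounds. Each
is within $C(\ell^{1-r}h^r+\rho)\le C\rho$ of $\psi$ over its own piece and
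the next one. Hence they pass the test for small $c_1$. For large $K_2$ they
form a passage between the stops nearest to the two ends.

The weights of these passages sum geometrically to $O(\ell_i^{1/r})$. The
whole path thus has weight $O(T+\rho^{1/r})$. This is $O(T)$, because the
start and goal are at least $\gamma$ apart, which forces
$T\ge c\gamma^{1/r}$. Part (a) follows.

\emph{Part (b): the map.} Write a point as $(x,y)$ with $y\in\R^{d-1}$, and
put $y_0=(\frac12,\dots,\frac12)$. The start is $(\frac18,y_0)$ and the goal
is $(\frac78,y_0)$. By Assumption (iii), there is a constant $T_0$ such that
every graph $y=\psi(x)$ over $[\frac18,\frac78]$ with
$\|\psi-y_0\|_{C^r}\le\frac14$ can be traversed rest-to-rest in time $T_0$.

Apply Lemma~\ref{lem:code} with $n=d-1$. Use the construction of
Appendix~\ref{app:hard} with $x$ in place of time, $z^\circ=y_0$ and $v_0=1$.
The constant $\Gamma$ is chosen below. This time, start a block at every
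multiple of $4N\Lambda$ for which all its positions $\frac12+j/S$ lie in
$[\frac14,\frac34]$. The blocks then repeat with period $4/\Lambda$ in $x$.

\emph{Satisfiable formulas.} The same $p$ and $\sigma$ pass the tests in all
blocks. Let $o$ follow Lemma~\ref{lem:gate}(a) in each block, and return from
$2$ to $0$ along a copy of $\beta$ in the gap of length $N\Lambda-1$ between
blocks. Estimate \eqref{eq:small} still holds. Multiply the perturbation by a
fixed cutoff that equals $1$ on $[\frac14,\frac34]$ and vanishes near
$\frac18$ and $\frac78$. For any fixed $\Gamma$ and large $\nu$, we obtain a
graph from start to goal with $\|\psi-y_0\|_{C^r}\le\frac14$. It has clearance
$\gamma$ by the estimate in Appendix~\ref{app:hard}. Hence
$T^*_\gamma\le T_0$.

\emph{Fast trajectories.} Suppose a safe trajectory has duration at most
$2KT_0$. It starts at rest and has $|z^{(r)}|\le M$, so its derivatives up to
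order $r$ are bounded in terms of $M$ and $KT_0$. While crossing
$\frac38\le x\le\frac58$, it has $\dot x\ge1/(8KT_0)$ at some time. The bound
on $\ddot x$ keeps $\dot x\ge1/(16KT_0)$ for a further time of constant
length, during which the trajectory cannot end. Over some subinterval of
$[\frac38,\frac34]$ of length $c_2>0$, it is therefore a graph $y=\psi(x)$
with $|\psi^{(r)}|\le M'$.

The constants $c_2$ and $M'$ depend only on $d$, $r$, $M$ and $KT_0$, and not
on $\Gamma$. Choose $\Gamma\ge M'/\theta$. For large $\nu$ the subinterval
contains a whole block. Lemma~\ref{lem:gate}(b), applied to
$Y(s)=(\psi(\frac12+s/S)-y_0)/g$, shows that $\varphi$ is satisfiable.

A $K$-approximation is thus at most $KT_0$ if $\varphi$ is satisfiable, and at
least $2KT_0$ otherwise. Since $1/\gamma=2^{\nu/E(d-1,r)+o(\nu)}$, the last
paragraph of Appendix~\ref{app:hard} gives $\alpha\ge s_\infty E(d-1,r)$. \qed

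\end{document}
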